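# A sharp growth threshold for the piecewise constant approximation of discounted control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted control problem on an infinite time horizon is considered. An unconstrained scalar control with quadratic cost acts on an exponentially stable linear system, and the state cost is convex and twice continuously differentiable. The question is whether the optimal piecewise constant controls approach the optimal control under refinement of the time partition. Let $\kappa(R)$ bound the Hessian of the state cost on the ball of radius $R$. If the input vector is nonzero and not an eigenvector of the system matrix, then convergence holds for all such costs if and only if $\int_1^\infty dR/(R\sqrt{\kappa(R)})=\infty$.

If the integral is finite, a state cost is constructed for which the optimal value tends to zero with the weight of the control cost. At the same time, every piecewise constant control whose step sizes are bounded away from zero costs at least a fixed amount. The construction extends to marginally stable systems, and so does the convergence result if $\kappa$ is doubling.

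Finally, convergence is proved for a model of global warming, and it is shown to fail for a variant of this model.

**Keywords** Optimal control, infinite horizon, piecewise constant control, Lavrentiev phenomenon, global warming

**MSC (2020)** 49M25, 49J45, 93C57, 91B76

## 1 Introduction

Many planning models in economics ask for a control $u$ that minimises a discounted cost

$$J(u)=\int_0^\infty e^{-rt}\Big(\frac\alpha2\,u(t)^2+z(\mathbf x_u(t))\Big)\,dt,\tag{1.1}$$

where the state $\mathbf x_u$ solves

$$\dot{\mathbf x}=A\mathbf x+\mathbf a\,u+\mathbf b,\qquad \mathbf x(0)=\mathbf x_0 .\tag{1.2}$$

Here $\alpha,r>0$, $A\in\mathbb R^{d\times d}$, $\mathbf a,\mathbf b,\mathbf x_0\in\mathbb R^d$, and $z:\mathbb R^d\to\mathbb R$ is convex and twice continuously differentiable.

Emmrich and Schmitt [4] restrict $u$ to be constant on finitely many intervals, the last of which may be infinite. They propose two iterations for the resulting problem and give contraction estimates on a fixed partition. In their computations for a climate model, the discrete solutions approach the continuous one as the number of intervals grows. The natural strengthening of their results would be a proof of this for their whole class of problems. In this paper, we show that no such theorem holds, and we determine exactly which growth of their Hessian bound allows one.

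The known results point towards convergence. For bounded and regular data, discrete approximations of discounted problems converge (cf. [3], [5]). For linear-quadratic problems with a positive definite state weight, Bourdin and Trélat [1] prove that the limits of vanishing step size and of increasing horizon commute. In [2], they treat nonlinear problems with a compact control set on a finite horizon.

The failure found here is a Lavrentiev phenomenon (cf. [8], [9], [14]). On a bounded time interval, the functional (1.1) is continuous on $L^2$, so the gap must originate at infinity. Guerra and Sarychev [6] discuss gaps for control-affine systems with quadratic costs, including the infinite horizon, for which they knew of no earlier result. We are not aware of an earlier example for (1.1), (1.2), or of a growth criterion.

The mechanism is visible in the stable system

$$\dot x_1=x_2,\qquad \dot x_2=-x_1-2x_2+u,\qquad \mathbf x_0=(1,1)^{\mathsf T},$$

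with $r=3$ and $z=(x_1-x_2)^4$. The control $u=4e^t$ gives $x_1=x_2=e^t$ and $J(u)=8\alpha$. Every bounded control gives a bounded state, and integration by parts yields $\int_0^\infty e^{-t}(x_1-x_2)\,dt=1$. Hölder's inequality then shows $J(u)\ge1/27$. For $\alpha<1/216$, no finite partition comes close to the optimal value. Such integral identities are classical for systems with a zero in the right half-plane (cf. [11]).

Let $U$ be the Hilbert space of functions on $(0,\infty)$ with finite norm $\|u\|_r:=(\int_0^\infty e^{-rt}u^2dt)^{1/2}$. A *partition* $\pi$ is either finite, $0=t_0<\dots<t_N<t_{N+1}=\infty$, or an infinite increasing sequence starting at $t_0=0$. We always require

$$\inf_i\,(t_{i+1}-t_i)>0,\tag{1.3}$$

where the infimum may depend on $\pi$. Let $U_\pi$ consist of all $u\in U$ that are constant on each $[t_i,t_{i+1})$. We compare

**Problem 1.1** *Find $u^*\in U$ attaining $V:=\inf_UJ$.*

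**Problem 1.2** *Find $u_\pi\in U_\pi$ attaining $V_\pi:=\inf_{U_\pi}J$.*

For finite $\pi$, the latter is the infinite horizon problem of [4].

A sequence $(\pi_n)$ is *refining* if, for every $T$, the largest length of an interval of $\pi_n$ that meets $[0,T]$ tends to zero. Examples are the infinite grids $t_i=i/n$ and the partitions $e^{-rt_i}=1-i/(N+1)$ suggested in [4]. We say that *the discretisation converges* if $V<\infty$ and, for every refining sequence, $V_{\pi_n}\to V$ and $u_{\pi_n}\to u^*$ in $U$.

Let $\kappa:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The first two of the following conditions are those of [4]:

**(A1)** There are $c\ge1$ and $\lambda\ge0$ with $\|e^{tA}\|\le c\,e^{-\lambda t}$ for all $t\ge0$.

**(A2)** $\|\mathrm D^2z(\mathbf x)\|\le\kappa(R)$ whenever $\|\mathbf x\|\le R$.

**(D)** $\sup_{R\ge0}\kappa(2R)/\kappa(R)<\infty$.

**(K)** $\displaystyle\int_1^\infty\frac{dR}{R\sqrt{\kappa(R)}}=\infty$.

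Assumption (A1) is in force throughout. With $\Phi(R):=R^2\kappa(R)$, condition (K) reads $\int_1^\infty\Phi^{-1/2}dR=\infty$. This has the form of the Keller–Osserman condition for semilinear elliptic equations (cf. [7], [10]). For $\kappa(R)=\log^\beta(e+R)$ with $\beta\ge0$, it holds exactly if $\beta\le2$.

Our main result is Corollary 4.1. For $\lambda>0$, the discretisation converges for all $\alpha$ and all $z$ satisfying (A2) if and only if (K) holds or $\mathbf a$ and $A\mathbf a$ are linearly dependent.

The sufficiency proof adapts the logarithmic cut-offs familiar from the theory of Lavrentiev gaps. The lower bound shares with Manià's example [9] the idea of a cost that vanishes along a curve which the regular competitors have to leave. Here, the cost must also be convex, autonomous and only slightly superquadratic.

## 2 Well-posedness of the problems and sampling of controls

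We write $\nu:=r/2$ and denote by $\bar{\mathbf x}$ the state for $u=0$. It grows at most linearly and is bounded if $\lambda>0$. The letter $C$ stands for constants that may change from line to line. We put

$$z_0(\mathbf x):=z(\mathbf x)-z(0)-\mathrm Dz(0)\mathbf x\ge0,\qquad Z(u):=\int_0^\infty e^{-rt}z_0(\mathbf x_u)\,dt .$$

Then $J=Q+Z$, where $Q$ collects the control cost and the affine part of $z$.

**Proposition 2.1** *For $u\in U$, the function $e^{-\nu t}\mathbf x_u(t)$ is square integrable and tends to zero. The functional $Q$ is continuous on $U$. Problems 1.1 and 1.2 are uniquely solvable whenever their values are finite. If $V<\infty$, then*

$$J(u)-V\ge\frac\alpha2\|u-u^*\|_r^2\qquad\forall u\in U.\tag{2.1}$$

**Proof** The function $e^{-\nu t}(\mathbf x_u-\bar{\mathbf x})$ is the convolution of $e^{-\nu t}u\in L^2$ with the kernel $e^{-\nu t}e^{tA}\mathbf a\in L^1\cap L^2$. It therefore tends to zero, and its $L^2$ and $L^\infty$ norms are at most $C\|u\|_r$. Hence $Q$ is continuous, and $Z$ is lower semicontinuous by Fatou's lemma. Since $J-\frac\alpha2\|\cdot\|_r^2$ is convex and $U_\pi$ is a closed subspace, the other assertions follow. #

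By (2.1), convergence of the values implies convergence of the controls.

**Lemma 2.1** *Let $v\in U$ be constant on some interval $[T,\infty)$, and suppose that*

$$\int_0^\infty e^{-rt}\max_{\|\mathbf e\|\le1}z_0(\mathbf x_v(t)+\mathbf e)\,dt<\infty .\tag{2.2}$$

*Then $\limsup_nV_{\pi_n}\le J(v)$ for every refining sequence. Condition (2.2) is automatic if $\lambda>0$ or if $z$ grows at most polynomially.*

**Proof** Let $v_n$ arise from $v$ by taking mean values on the intervals of $\pi_n$ that meet $[0,T]$. For large $n$, we have $v_n\in U_{\pi_n}$ and $v_n=v$ on $[T+1,\infty)$. Moreover, $v_n\to v$ in $L^2(0,T+1)$. By (A1), $\mathbf x_{v_n}\to\mathbf x_v$ uniformly on $[0,\infty)$, and dominated convergence gives $J(v_n)\to J(v)$. The last assertion holds because $\mathbf x_v$ grows at most linearly and is bounded if $\lambda>0$. #

## 3 Convergence

**Theorem 3.1** *Assume (A2) and (K). If $\lambda=0$, assume also (D). Then the discretisation converges.*

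**Proof** By (A2), we have $0\le z_0(\mathbf x)\le\Phi(\|\mathbf x\|)$. Under (D), there is $p\ge2$ with

$$\Phi(\mu s)\le C\mu^p\,\Phi(s)\qquad\forall\mu\ge1,\ s\ge0,\tag{3.1}$$

so that $z$ grows at most polynomially. In both cases $J(0)<\infty$, and $u^*$ exists. By Lemma 2.1, it suffices to find compactly supported controls whose costs tend to $V$.

Let $\mathbf x^*:=\mathbf x_{u^*}$, $\mathbf w:=\mathbf x^*-\bar{\mathbf x}$ and $\varrho(t):=e^{-\nu t}\|\mathbf w(t)\|$. For $T>0$ and $0<\theta<1$, define

$$\chi(t):=\Big(1-\int_T^{\max(t,T)}\frac{ds}{\sqrt{\kappa(e^{\nu s})}}\Big)_+,\qquad v:=(1-\theta)\chi u^* .$$

By (K), the Lipschitz function $\chi$ has compact support. Put

$$\mathbf f:=\dot\chi\,\mathbf w,\qquad \boldsymbol\delta(t):=\int_0^te^{(t-s)A}\mathbf f(s)\,ds .$$

Since $(\chi\mathbf w)^{\boldsymbol\cdot}=A\chi\mathbf w+\mathbf a\chi u^*+\mathbf f$, we have $\mathbf x_v=\bar{\mathbf x}+(1-\theta)(\chi\mathbf w-\boldsymbol\delta)$. With $K:=2(1-\theta)/\theta$, this is the convex combination

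$$\mathbf x_v=(1-\theta)\chi\,\mathbf x^*+(1-\theta)(1-\chi)\,\bar{\mathbf x}+\frac\theta2\,(2\bar{\mathbf x})+\frac\theta2\,(-K\boldsymbol\delta).$$

Consequently,

$$Z(v)\le Z(u^*)+\int_T^\infty e^{-rt}z_0(\bar{\mathbf x})\,dt+C\theta+\int_0^\infty e^{-rt}z_0(-K\boldsymbol\delta)\,dt,\tag{3.2}$$

where $C$ does not depend on $T$ or $\theta$.

We estimate the last integral. Let $\varepsilon:=\lambda$ if $\lambda>0$ and $\varepsilon:=r/p$ otherwise, and put $K':=Kc/\varepsilon$. The measure $\varepsilon e^{-\varepsilon(t-s)}ds$ on $(0,t)$ has mass less than one, and $z_0(0)=0$. Jensen's inequality thus gives

$$z_0(-K\boldsymbol\delta(t))\le\int_0^t\varepsilon e^{-\varepsilon(t-s)}\,\Phi\big(K'e^{(\varepsilon-\lambda)(t-s)}\|\mathbf f(s)\|\big)\,ds .$$

By Fubini's theorem, together with (3.1) if $\lambda=0$, it follows that

$$\int_0^\infty e^{-rt}z_0(-K\boldsymbol\delta)\,dt\le C\int_T^\infty e^{-rs}\,\Phi(K'\|\mathbf f(s)\|)\,ds .$$

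We have $\|\mathbf f(s)\|\le e^{\nu s}\varrho(s)/\sqrt{\kappa(e^{\nu s})}$, and $\varrho(s)\to0$ by Proposition 2.1. For large $T$, therefore, $K'\|\mathbf f(s)\|\le e^{\nu s}$ on $[T,\infty)$, and

$$e^{-rs}\,\Phi(K'\|\mathbf f(s)\|)\le K'^2e^{-rs}\|\mathbf f(s)\|^2\kappa(e^{\nu s})\le K'^2\varrho(s)^2 .$$

As $\varrho\in L^2$, the last integral in (3.2) tends to zero for $T\to\infty$. Hence

$$\limsup_{T\to\infty}J(v)\le Q((1-\theta)u^*)+Z(u^*)+C\theta ,$$

and the right-hand side tends to $V$ as $\theta\to0$. #

**Theorem 3.2** *If $\lambda>0$ and $\mathbf a$, $A\mathbf a$ are linearly dependent, then the discretisation converges without any growth condition on $z$.*

**Proof** Again $J(0)<\infty$. If $\mathbf a=0$, then $u^*=0$. Otherwise $A\mathbf a=\mu\mathbf a$, and $\mathbf x^*-\bar{\mathbf x}=\psi\mathbf a$ with $\psi\in U$ and $\dot\psi=\mu\psi+u^*$.

Let $\chi$ equal $1$ on $[0,T]$, vanish on $[T+1,\infty)$ and be affine in between. The compactly supported control $v:=\chi u^*+\dot\chi\psi$ has the state $\chi\mathbf x^*+(1-\chi)\bar{\mathbf x}$. Thus

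$$Z(v)\le Z(u^*)+\int_T^\infty e^{-rt}z_0(\bar{\mathbf x})\,dt .$$

Since $v\to u^*$ in $U$ as $T\to\infty$, Lemma 2.1 proves the assertion. #

**Remark 3.1** *Theorem 3.2 fails for $\lambda=0$. Take $\dot x_1=1$, $\dot x_2=-x_2+u$, $\mathbf x_0=0$, $r=1$ and $z=e^{x_1-x_2}$. The control $u=1+t$ has finite cost, whereas every bounded control has infinite cost.*

## 4 A lower bound in the case where (K) fails

**Theorem 4.1** *Suppose that $\mathbf a$ and $A\mathbf a$ are linearly independent and that $\kappa$ violates (K). Let $r$, $\mathbf b$ and $\mathbf x_0$ be arbitrary. Then there are a convex function $z\ge0$ of class $C^2$, which satisfies (A2) and grows at most cubically, and constants $G,G_*,T_*>0$ with the following properties. None of them depends on $\alpha$.*

*(i) $J(u)\ge G$ for every $\alpha>0$ and every $u$ that is bounded or belongs to some $U_\pi$.*

*(ii) $V\to0$ as $\alpha\to0$.*

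*(iii) If $\alpha$ is so small that $V\le G$, then, for every partition $\pi$,*

$$\max_{0\le t\le T_*}\|\mathbf x_{u_\pi}(t)-\mathbf x_{u^*}(t)\|\ge G_* .$$

The cost $z$ will penalise an output of the system for growing more slowly than a prescribed curve $X$. This curve is just slow enough to be followed with finite control cost.

Replacing $\kappa(R)$ by $\min(\kappa(R),1+R)$ keeps the integral in (K) finite, so we may assume $\kappa(R)\le1+R$. The nondecreasing function $\Lambda(t):=\kappa(e^{\nu t/4})$ satisfies

$$\int_0^\infty\Lambda(t)^{-1/2}\,dt<\infty .\tag{4.1}$$

Define $X:\mathbb R\to\mathbb R$ by $X(0)=0$ and

$$\dot X(t)=\sum_{k=0}^\infty\beta_k\,e^{\nu(1-2^{-k})t},\qquad \beta_k:=\Lambda(2^k-1)^{-1/4}.$$

**Lemma 4.1** *The function $X$ is a smooth bijection with $\dot X\ge\beta_0$ and $0<\ddot X<\nu\dot X$. Its restriction to $(0,\infty)$ lies in $U$, together with all derivatives. For $t\ge0$,*

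$$\dot X(t)\ge\beta_1e^{\nu t/2},\qquad \dot X(t)\ge e^{-2\nu}e^{\nu t}\Lambda(t)^{-1/4}.\tag{4.2}$$

*The function $g:=\dot X\circ X^{-1}$ is smooth, positive and convex. It satisfies $0<g'<\nu$ and $g(w)/w\to\nu$ as $w\to\infty$.*

**Proof** For $k\ge1$, the number $2^{k-1}\beta_k^2$ is at most the integral of $\Lambda^{-1/2}$ over $(2^{k-1}-1,2^k-1)$. Hence $\sum_k2^k\beta_k^2<\infty$ by (4.1). In particular, $\sum_k\beta_k<\infty$, and the series may be differentiated termwise. This gives the first assertion. Moreover,

$$\|\dot X\|_r^2=\sum_{j,k}\frac{\beta_j\beta_k}{\nu(2^{-j}+2^{-k})}\le\frac1\nu\sum_{j,k}2^{-|j-k|/2}\,(2^{j/2}\beta_j)(2^{k/2}\beta_k)\le C\sum_k2^k\beta_k^2<\infty .$$

The higher derivatives lie in $U$ because $0<X^{(j)}\le\nu^{j-1}\dot X$. So does $X$, since $e^{-\nu t}X$ is the convolution of $e^{-\nu t}\dot X$ with $e^{-\nu t}$.

The first bound in (4.2) comes from the term with index $1$. The second comes from the term with the index $k$ for which $2^k-1\le t<2^{k+1}-1$.

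Finally, $g'(X)=\ddot X/\dot X$. This quotient is nondecreasing because a sum of exponentials with positive coefficients is logarithmically convex. Its limit is $\nu$, as $\dot X$ is not $O(e^{\nu't})$ for any $\nu'<\nu$. #

We now define the cost. Let $m\ge2$ be the dimension of the span of $\mathbf a,A\mathbf a,A^2\mathbf a,\dots$, and choose $\mathbf h\in\mathbb R^d$ with

$$\mathbf h^{\mathsf T}A^j\mathbf a=0\quad(j=0,\dots,m-2),\qquad \mathbf h^{\mathsf T}A^{m-1}\mathbf a=1 .\tag{4.3}$$

Let $\Delta(\mathbf x)$ be the Euclidean distance of the point

$$\big(\mathbf h^{\mathsf T}(\mathbf x-\mathbf x_0),\ \mathbf h^{\mathsf T}(A\mathbf x+\mathbf b)\big)\in\mathbb R^2\tag{4.4}$$

from the convex set $\mathcal C:=\{(w_1,w_2):w_2\ge g(w_1)\}$. Fix $C_1$ with $\Delta(\mathbf x)\le C_1(1+\|\mathbf x\|)$. Define $F$ on $[0,\infty)$ by

$$F(0)=F'(0)=0,\qquad F''(s)=\min(s,1)\,\kappa\big(s/(2C_1)\big),$$

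and put $z:=\varepsilon F(\Delta)$ with a constant $\varepsilon>0$. This function is convex and nonnegative.

To verify (A2), note that the distance $s$ from $\mathcal C$ is smooth outside $\mathcal C$. There, the Hessian of $F(s)$ has the eigenvalues $F''(s)$ and $F'(s)k/(1+ks)$, where $k\ge0$ is the curvature of $\partial\mathcal C$ at the nearest point. Both lie in $[0,F''(s)]$, since $F''$ is nondecreasing. As $F''(0)=0$, the function $F(s)$ is of class $C^2$ across $\partial\mathcal C$. Hence $z\in C^2$ and

$$\|\mathrm D^2z(\mathbf x)\|\le\varepsilon C\,\kappa\Big(\frac{1+\|\mathbf x\|}2\Big)\le\varepsilon C\,\frac{\kappa(1)}{\kappa(0)}\,\kappa(\|\mathbf x\|).$$

We fix $\varepsilon$ so small that (A2) holds. Then $z$ grows at most cubically.

For $u\in U$, introduce the *output*, the *defect*, the *lag* and the *damage*,

$$w:=\mathbf h^{\mathsf T}(\mathbf x_u-\mathbf x_0),\qquad f:=(g(w)-\dot w)_+,$$

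$$\vartheta(t):=t-X^{-1}(w(t)),\qquad \mathcal D(u):=\int_0^\infty e^{-rt}z(\mathbf x_u)\,dt .$$

Since $\mathbf h^{\mathsf T}\mathbf a=0$, the point (4.4) equals $(w,\dot w)$ along the trajectory. Since $0<g'<\nu$, we have

$$\Delta(\mathbf x_u)\ge f/\sqrt{1+\nu^2}.\tag{4.5}$$

The lag satisfies $\vartheta(0)=0$ and $\dot\vartheta=(g(w)-\dot w)/g(w)$. If $\vartheta(t)\le1$, then $g(w(t))=\dot X(t-\vartheta(t))\ge\dot X(t-1)\ge e^{-\nu}\dot X(t)$. Thus

$$\dot\vartheta(t)\le e^{\nu}f(t)/\dot X(t)\qquad\text{whenever }\vartheta(t)\le1.\tag{4.6}$$

The next lemma shows that a control with small damage cannot fall far behind the curve.

**Lemma 4.2** *For every $\delta>0$ there is $C_\delta$ such that, for all $u\in U$ and $s\ge0$,*

$$\int_s^\infty\frac f{\dot X}\,dt\le\frac{6\delta}{\nu\beta_1}\,e^{-\nu s/6}+C_\delta\Big(\mathcal D(u)\int_s^\infty\Lambda^{-1/2}dt\Big)^{1/2}.$$

**Proof** By (4.2), the times with $f(t)<\delta e^{\nu t/3}$ contribute at most the first term. Let $E$ be the set of the remaining times $t\ge s$.

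We have $F(\sigma)\ge\sigma^2F''(\sigma/2)/8$ for $\sigma\ge0$. Together with (4.5), this gives a constant $\delta'>0$, independent of $u$ and $s$, with

$$z(\mathbf x_u(t))\ge\delta'f(t)^2\,\kappa(\delta'e^{\nu t/3})\qquad\forall t\in E.$$

For large $t$, the last factor is at least $\Lambda(t)$. On a bounded interval, it is at least a positive multiple of $\Lambda(t)$. So $\int_Ee^{-rt}\Lambda f^2dt\le C_\delta\mathcal D(u)$. Now

$$\int_E\frac f{\dot X}\,dt\le\Big(\int_Ee^{-rt}\Lambda f^2\,dt\Big)^{1/2}\Big(\int_s^\infty\frac{e^{rt}}{\Lambda\dot X^2}\,dt\Big)^{1/2},$$

and the last integrand is at most $e^{4\nu}\Lambda^{-1/2}$ by (4.2). #

Bounded and piecewise constant controls, however, must fall behind.

**Lemma 4.3** *Let $u$ be bounded, or let $u\in U_\pi$ and $\mathcal D(u)<\infty$. Then $\vartheta$ attains the value $1$.*

**Proof** Suppose that $\vartheta<1$ throughout. Then

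$$w(t)>X(t-1)\ge\dot X(t-2)\ge e^{-2\nu}\dot X(t)\qquad\forall t\ge2.\tag{4.7}$$

So $w$ grows exponentially, which is impossible for bounded $u$.

Now let $u\in U_\pi$. By (1.3), we can subdivide $\pi$ into intervals with lengths in $[\tau,2\tau]$ for some $\tau>0$. On each of them, $\ddot{\mathbf x}_u=A\dot{\mathbf x}_u$. Hence $w$ coincides there with an element of

$$\mathcal E:=\{\psi:\ q(d/dt)\,\dot\psi=0\},$$

where $q$ is the characteristic polynomial of $A$. This space is finite-dimensional and translation invariant. By (A1), it does not contain $e^{\nu t}$. Therefore

$$\psi\mapsto\int_0^\tau\Big|\frac d{dt}\big(e^{-\nu t}\psi(t)\big)\Big|\,dt$$

is a norm on $\mathcal E$. Put $\omega:=e^{-\nu t}w$. By equivalence of norms and translation, there is $c_\tau>0$ such that every interval $I$ of the subdivision satisfies

$$\int_I|\dot\omega|\,dt\ge c_\tau\max_I|\omega| .\tag{4.8}$$

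On the other hand, (4.7) gives, for $t\ge2$,

$$-\dot\omega=\Big(\frac{g(w)-\dot w}{w}+\nu-\frac{g(w)}w\Big)\omega\le\Big(e^{2\nu}\frac f{\dot X}+\Big|\nu-\frac{g(w)}w\Big|\Big)\omega .$$

The function $f/\dot X$ is integrable by Lemma 4.2, and $g(w(t))/w(t)\to\nu$. For all sufficiently late intervals $I$, it follows that

$$\int_I(-\dot\omega)_+\,dt\le\frac{c_\tau}4\max_I\omega .$$

Combining this with (4.8), we obtain

$$\int_I\dot\omega\,dt=\int_I|\dot\omega|\,dt-2\int_I(-\dot\omega)_+\,dt\ge\frac{c_\tau}2\max_I\omega>0 .$$

The values of $\omega$ at the nodes are thus eventually positive and increasing. This contradicts $\omega(t)\to0$, which holds by Proposition 2.1. #

**Proof of Theorem 4.1** (i) Apply Lemma 4.2 with $s=0$, choosing first $\delta$ and then $G>0$ so small that $\mathcal D(u)\le G$ implies $e^\nu\int_0^\infty f/\dot X\,dt\le1/4$. By (4.6),

$$\mathcal D(u)\le G\quad\Longrightarrow\quad\vartheta(t)\le1/4\quad\forall t\ge0.\tag{4.9}$$

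By Lemma 4.3, the controls named in (i) therefore satisfy $J(u)\ge\mathcal D(u)>G$.

(ii) Let $P$ be the monic polynomial of degree $m$ with $P(A)\mathbf a=0$, and let $\bar w$ be the output for $u=0$. By (4.3), $\mathbf h^{\mathsf T}e^{tA}\mathbf a$ is the fundamental solution of $P(d/dt)$. The output of $u$ is thus characterised by

$$P(d/dt)(w-\bar w)=u,\qquad (w-\bar w)^{(j)}(0)=0\quad(j<m).$$

Let $\psi$ be the Taylor polynomial of order $m-1$ of $\bar w-X$ at $0$, and note that $\psi(0)=0$. Let $\chi$ be smooth, equal to $1$ near $0$ and zero on $[1,\infty)$. For $0<\sigma\le1$, put

$$w_\sigma(t):=X(t)+\chi(t/\sigma)\psi(t),\qquad u_\sigma:=P(d/dt)(w_\sigma-\bar w).$$

The derivatives of $\bar w$ grow at most linearly, so $u_\sigma\in U$ by Lemma 4.1. Its output is $w_\sigma$.

For $t\ge\sigma$, we have $(w_\sigma,\dot w_\sigma)=(X,g(X))\in\mathcal C$, and the state cost vanishes. On $[0,\sigma]$, both $w_\sigma$ and $\dot w_\sigma$ are bounded independently of $\sigma$, because $\psi(0)=0$. Hence

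$$V\le\frac\alpha2\|u_\sigma\|_r^2+C\sigma .$$

Letting $\alpha\to0$ and then $\sigma\to0$ proves (ii).

(iii) We have $\mathcal D(u_\pi)\le J(0)$, and $J(0)$ is finite and independent of $\alpha$. By Lemma 4.2 and (4.1), there is $T_*$ such that $e^\nu\int_{T_*}^\infty f/\dot X\,dt\le1/2$ whenever $\mathcal D(u)\le J(0)$.

If the lag of $u_\pi$ were less than $1/2$ on $[0,T_*]$, then (4.6) would keep it below $1$ for all time, contrary to Lemma 4.3. So it is at least $1/2$ at some $t\le T_*$. The lag of $u^*$ is at most $1/4$ by (4.9). At the time $t$, the two outputs thus differ by at least

$$X(t-1/4)-X(t-1/2)\ge\beta_0/4 .$$

This proves (iii) with $G_*:=\beta_0/(4\|\mathbf h\|)$. #

Theorems 3.1, 3.2 and 4.1 combine to give

**Corollary 4.1** *Fix $A,\mathbf a,\mathbf b,\mathbf x_0,r$ and $\kappa$, and let $\lambda>0$. The discretisation converges for all $\alpha>0$ and all convex $z\in C^2$ satisfying (A2) if and only if (K) holds or $\mathbf a$ and $A\mathbf a$ are linearly dependent.*

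*If $\lambda=0$, (D) holds, and $\mathbf a$ and $A\mathbf a$ are linearly independent, then (K) is again necessary and sufficient.*

In [4], the infinite horizon is replaced by a large final time $T$ on a fixed partition. Let $V^T$ and $V^T_\pi$ denote the optimal values when (1.1) is truncated at $T$. The next result shows that the order of the two limits matters, in contrast to the linear-quadratic situation of [1].

**Corollary 4.2** *For the cost of Theorem 4.1, all sufficiently small $\alpha$ and every refining sequence,*

$$\lim_{T\to\infty}\lim_{n\to\infty}V^T_{\pi_n}=V<G\le\inf_n\lim_{T\to\infty}V^T_{\pi_n}.$$

**Proof** The truncated functional is continuous on $L^2(0,T)$, so $V^T_{\pi_n}\to V^T$. It remains to show that $V_\pi^T\to V_\pi$ and $V^T\to V$.

Since $z\ge0$, the values $V^T_\pi$ increase with $T$ and are at most $V_\pi\le J(0)$. The corresponding minimisers, extended by zero, are bounded in $U$. Along some sequence $T\to\infty$, they converge weakly to a function $u$, which lies in $U_\pi$. By weak lower semicontinuity, the cost of $u$ on any bounded interval is at most $\lim_TV^T_\pi$. Hence $V_\pi\le J(u)\le\lim_TV^T_\pi$. The proof of $V^T\to V$ is the same. #

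**Remark 4.1** *Multiplying $z$ by a constant produces the gap for any prescribed $\alpha$. For fixed $\alpha$, the gap persists when a small multiple of $\|\mathbf x\|^2$ is added to $z$, since $e^{-\nu t}\mathbf x_{u^*}\in L^2$. So strong convexity of $z$ does not help.*

**Remark 4.2** *Condition (1.3) cannot be omitted from Theorem 4.1. On each $[k,k+1]$, the control $u^*$ is an $L^2$ limit of step functions with the same value of $\int_k^{k+1}e^{(k+1-s)A}\mathbf a\,u(s)\,ds$. The states then agree at the integers, and the cost errors can be made summable and arbitrarily small. To approach $V$ in the example, one therefore needs arbitrarily short steps at late times.*

## 5 Results for a global warming model

The model of Nordhaus and Wirl [13], in the form used in [4], describes the greenhouse gas concentration $x$ and the temperature $y$ by

$$\dot x=-\zeta x+au+b_1,\qquad \dot y=\eta\,(\xi x-y+b_2).\tag{5.1}$$

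Here $u$ is the energy price, $\zeta\ge0$, $\eta>0$ and $a\xi\ne0$. The damage is $\beta y^2/2$ or $e^{\gamma y}$. The latter violates (K), but it depends on the temperature alone, and this is enough for convergence.

**Proposition 5.1** *For system (5.1) with unconstrained control and any convex $z\in C^2$ that depends only on $y$, the discretisation converges. This includes the case $\zeta=0$.*

**Proof** By (5.1), $x$ is an affine function of $(y,\dot y)$, and $u$ is an affine function of $(y,\dot y,\ddot y)$. Thus the controls in $U$ correspond to the functions $y$ with $y,\dot y,\ddot y\in U$ and the prescribed values $y(0)$, $\dot y(0)$. Taking $y$ with compact support shows that $V<\infty$.

Let $y^*$ be the optimal temperature. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and zero on $[1,\infty)$. The controls $v_T$ belonging to $\chi(t-T)y^*(t)$ converge to $u^*$ in $U$ as $T\to\infty$. These controls and their states are constant for $t\ge T+1$, so (2.2) holds. As $z_0\ge0$ is convex with $z_0(0)=0$, we have $Z(v_T)\le Z(u^*)$. Lemma 2.1 now proves the assertion. #

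This conclusion depends on the structure of the model. Burning fossil fuel also releases aerosols, which have a prompt cooling effect (cf. [12]). We represent this by replacing the second equation in (5.1) with

$$\dot y=\eta\big(\xi x-y+b_2-\varsigma\,(au+b_1)\big).\tag{5.2}$$

The matrix $A$ is unchanged. We take $z=e^{\gamma y}$ and the following values from [4]:

$$\zeta=0.0025,\quad a=-0.04,\quad b_1=12.5,\quad \eta=0.02,\quad \xi=0.0011,\quad b_2=-3,$$

$$\alpha=0.08,\quad \gamma=3.7066,\quad r=0.03,\quad y_0=0 .$$

In addition, we choose $\varsigma=0.088$ and $x_0=12000$. These two values are illustrative and not calibrated. The price is unconstrained, as in the theoretical part of [4], whereas the computations there restrict it to a bounded interval.

**Proposition 5.2** *For these data, $V<2.9\cdot10^7$, while $V_\pi>1.7\cdot10^9$ for every finite partition $\pi$.*

**Proof** Let $\mu:=\xi/\varsigma-\zeta=0.01$. The feedback $au+b_1=(\xi x+b_2)/\varsigma$ keeps $y\equiv0$. It gives $u(t)=c_1-c_2e^{\mu t}$ with $0<c_1<100$ and $2684<c_2<2685$. Thus

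$$V\le\frac\alpha2\,\frac{2685^2}{r-2\mu}+\frac1r<2.9\cdot10^7 .$$

For any control, the function $v:=\eta\varsigma x+y$ satisfies

$$\dot v-\mu v=-(\mu+\eta)y+\eta b_2,\qquad v(0)=21.12 .$$

On a finite partition, $u$ is bounded, and so is $v$. Multiplying by $e^{-\mu t}$ and integrating, we find

$$\mu\int_0^\infty e^{-\mu t}y\,dt=\frac{\mu v(0)+\eta b_2}{\mu+\eta}=5.04 .$$

Jensen's inequality for the probability measure $\mu e^{-\mu t}dt$ then gives

$$J(u)\ge\frac1\mu\int_0^\infty e^{\gamma y-(r-\mu)t}\,\mu e^{-\mu t}dt\ge\frac1\mu\exp\Big(5.04\,\gamma-\frac{r-\mu}\mu\Big)>1.7\cdot10^9 .\qquad\#$$

The cheaper control masks the warming by ever increasing emissions. A policy with finitely many price changes has to stop this growth eventually, and postponing the stop does not reduce the lower bound.

## 6 Conclusions

We have determined when the discrete problems of [4] approximate the continuous problem for all costs with a given Hessian bound. For exponentially stable systems in which the control reaches at least two dimensions, this happens exactly if $\int_1^\infty dR/(R\sqrt{\kappa(R)})$ diverges. In particular, $\kappa(R)\sim\log^2R$ is sufficient and $\kappa(R)\sim\log^{2+\varepsilon}R$ is not.

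The lower bound does not contradict the estimates of [4], which concern a fixed partition. It shows that no improvement of the iterations, and no choice of partitions satisfying (1.3), can extend them to a convergence theorem for the continuous problem in the whole class. In the counterexample, the error is already present on a fixed bounded time interval.

The counterexamples rely on unbounded controls, and the original climate model is not affected by them. We have not determined rates of convergence under (K), nor whether (D) can be dropped when $\lambda=0$.
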